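\documentclass[11pt,oneside]{article}

\usepackage{amssymb,amsfonts,amsmath,amsthm}

\def\me{\mathrm e}
\def\dif{\mathrm d}
\def\var{\mathrm{var}}
\def\expit{\mathrm{expit}}
\def\T{ {\mathrm{\scriptscriptstyle T}} }

\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\begin{titlepage}

\begin{center}
{\Large Double robustness in logistic partially linear models\\[.05in] from a single identity}

\vspace{.15in}
Claude. Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract.}
In a logistic partially linear model, the log odds of a binary response $Y$ is the sum of a linear term $\beta^\T Z$ and an unknown function $g(X)$.
Tan (2019) found an estimating function which, if integrable, has mean zero at the true $\beta$ when either $g(X)$ or $E(Z|Y=0,X)$ is supplied correctly.
We prove this by one integration at fixed $X$: the estimating function times the law of $(Y,Z)$ is a product of two measures,
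and each correct nuisance function gives one of them total mass zero.
The same identity yields Tan's formulas for the orthogonal complement of the nuisance tangent space.
With both nuisance models correct, and under moment and nonsingularity conditions, it also yields Tan's optimal weight.
No theorem of semiparametric theory is invoked.
The original proof of unbiasedness is already short, so the gain for that statement alone is small; most of the saving comes from obtaining the three results together.

\paragraph{Key words and phrases.} Double robustness; Logistic regression; Nuisance tangent space; Odds ratio weighting; Optimal estimating function; Summation by parts.

\end{titlepage}

\section{Introduction}

Logistic partially linear models describe the effect of covariates $Z$ on a response $Y\in\{0,1\}$ through a log odds ratio,
while leaving the effect of further covariates $X$ unspecified. The data are $n$ independent copies of a random vector $(Y,Z,X)$ satisfying
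\begin{align}
P(Y=1|Z,X) = \expit\{\beta^{*\T} Z + g^*(X)\}, \label{eq:model}
\end{align}
where $\expit(c)=\me^c/(1+\me^c)$, the vector $\beta^*\in\mathbb R^d$ is of interest, and $g^*$ is an unknown real-valued function.
When $X$ has few components, $g^*$ can be estimated by smoothing (Severini \& Staniswalis 1994).
Otherwise it is common to use two working models and to seek an estimator which tolerates the failure of either one (Robins \& Rotnitzky 2001).

For model (\ref{eq:model}), Chen (2007) and Tchetgen Tchetgen et al.~(2010) paired a model for $g^*$ with a model for the law of $Z$ given $Y=0$ and $X$.
The main result of Tan (2019, Proposition 2) is that a model for the mean of this law is enough.
It is accompanied by formulas for the orthogonal complement of the nuisance tangent space (Proposition 1 there) and by an optimal choice of weight (Proposition 3).
This note proves all three results, with the same numbering, by substitution in one elementary identity.
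For completeness, we also deduce asymptotic normality of a local root of the estimating equation under explicit regularity conditions.

The two shortest earlier proofs of the main result that we know are as follows.
Tan (2019) conditions on $(Z,X)$, converts the result back into an expectation involving $1-Y$, and then conditions on $(Y,X)$.
Liu (2020, Section 2) and Liu et al.~(2020, Remark 1) split the estimating function into its value at $g^*$ and a remainder, and use a different conditioning for each piece.
In our proof $X$ stays fixed, nothing is split, and both halves of double robustness are read from one product.
All three proofs take only a few lines and rest on the same relation between odds.
We therefore claim only a small simplification for this statement in isolation.

The simplification is larger for the results taken together.
Tan's proof of Proposition 1 starts from a known formula for the orthogonal complement (Bickel et al.~1993; Robins \& Rotnitzky 2001).
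The proof of Proposition 3 uses the theorem of Chamberlain (1987) and leaves two calculations to the reader.
A separate proof covers the estimating functions based on a conditional density.
Here the known formula is a by-product, Chamberlain's theorem is not needed, and the two calculations and the separate proof are instances of the identity.

The ingredients have earlier sources. Our identity is a form of the formula
$\mathrm{cov}\{Y,k(Y)\}=\var(Y)\{k(1)-k(0)\}$, the Bernoulli analogue of Stein's identity.
Reweighting to make $Y$ and $Z$ conditionally independent rests on the factorization of Chen (2007) and is the idea behind Tchetgen Tchetgen et al.~(2010).
The closest precedent is Tchetgen Tchetgen (2013), where the weight $\me^{-\beta ZY}$ multiplies two residuals for binary $Z$.
The product form of the bias is implicit in Tan's proof and is written out by Dukes et al.~(2021, Example 3).
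Our final variance comparison is the usual one for optimal estimating functions (e.g., Godambe \& Heyde 1987).

\section{Doubly robust estimation} \label{sec:DR}

Write $\pi^*=P(Y=1|Z,X)$, which lies in $(0,1)$ by (\ref{eq:model}), and define the residuals
\begin{align*}
\varepsilon^*=Y-\pi^*, \qquad \zeta^* = \varepsilon^*/\pi^* = Y\me^{-\beta^{*\T}Z-g^*(X)}-(1-Y).
\end{align*}
Let $p_0=P(Y=0|X)>0$ and $E_0(\cdot)=E(\cdot|Y=0,X)$.
For a scalar, vector or matrix function $k\equiv k(Y,Z,X)$, put $\Delta k = k(1,Z,X)-k(0,Z,X)$.
All functions are measurable, and equalities between random variables hold almost surely.
The following identity is our only tool. Proofs are collected in the Appendix.

\begin{lem} \label{lem:id}
If $\zeta^* k$ is integrable, then
\begin{align}
E(\zeta^* k\,|X) = p_0\, E_0(\Delta k). \label{eq:id}
\end{align}
\end{lem}

We begin with the space from which the estimating functions are drawn, although the main result does not depend on it.
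Let $L_2^0$ consist of the square-integrable, mean-zero, $\mathbb R^d$-valued functions of $(Y,Z,X)$.
The nuisance parameters in (\ref{eq:model}) are the law of $(Z,X)$ and the function $g^*$.
Multiplying the former by $1+ta(Z,X)$ and adding $tb(X)$ to the latter, with $a$ and $b$ bounded and $E(a)=0$, gives the score $a+\varepsilon^* b$ at $t=0$.
The nuisance tangent space $\Lambda$ is the closure in $L_2^0$ of the vectors whose components are such scores.

\begin{pro} \label{pro:ortho}
Under model (\ref{eq:model}), the orthogonal complement of $\Lambda$ in $L_2^0$ is
\begin{align}
\Lambda^\bot & = \big\{ \zeta^* (u-E_0 u) \big\}\cap L_2^0 \label{eq:o1}\\
& = \left\{ \varepsilon^* \left( h-\frac{E_0(h\pi^*)}{E_0(\pi^*)} \right) \right\}\cap L_2^0 \label{eq:o2}\\
& = \left\{ \varepsilon^* \left( h-\frac{E[h\pi^*(1-\pi^*)|X]}{E[\pi^*(1-\pi^*)|X]} \right) \right\}\cap L_2^0 , \label{eq:o3}
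\end{align}
where $u$ and $h$ range over all $\mathbb R^d$-valued functions of $(Z,X)$ for which the displayed conditional means are finite.
\end{pro}

From now on, suppose that $f^*(X)=E_0(Z)$ exists.
Take working models $g(X;\alpha)$ for $g^*$ and $f(X;\gamma)$ for $f^*$, and any $d\times d$ matrix function $\phi(X)$.
Tan's estimating function, patterned on (\ref{eq:o1}), is
\begin{align}
r(\beta,\alpha,\gamma,\phi)=\left\{Y\me^{-\beta^\T Z-g(X;\alpha)}-(1-Y)\right\}\phi(X)\{Z-f(X;\gamma)\}. \label{eq:r}
\end{align}
The main result is the last assertion of the next proposition.

\begin{pro} \label{pro:DR}
Assume model (\ref{eq:model}). For any real function $g\equiv g(X)$ and vector function $u\equiv u(Z,X)$ such that
$q=\{Y\me^{-\beta^{*\T}Z-g}-(1-Y)\}u$ is integrable,
\begin{align}
E(q|X)=p_0\,(\me^{g^*-g}-1)\,E_0(u). \label{eq:bias}
\end{align}
In particular, if $g(X;\alpha)=g^*(X)$ or $f(X;\gamma)=f^*(X)$, then
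\begin{align*}
E\{r(\beta^*,\alpha,\gamma,\phi)\}=0
\end{align*}
whenever $r(\beta^*,\alpha,\gamma,\phi)$ is integrable.
\end{pro}

The passage from unbiasedness to estimation is standard, and Tan (2019) leaves its regularity conditions unstated. Here is one sufficient set.
Fix $\phi$, write $\theta=(\beta,\alpha,\gamma)$, and let $R_n(\theta)$ be the sample average of $r(\theta)\equiv r(\beta,\alpha,\gamma,\phi)$.
Let $(\hat\alpha,\hat\gamma)$ be estimators with limit $(\bar\alpha,\bar\gamma)$, and put $\bar\theta=(\beta^*,\bar\alpha,\bar\gamma)$.
A subscript $i$ denotes evaluation at the $i$th observation.
\begin{itemize}
\item[(i)] For some square-integrable, mean-zero functions $s_1$ and $s_2$, we have
$\hat\alpha-\bar\alpha=n^{-1}\sum_i s_{1i}+o_p(n^{-1/2})$ and $\hat\gamma-\bar\gamma=n^{-1}\sum_i s_{2i}+o_p(n^{-1/2})$.
\item[(ii)] The variable $r(\bar\theta)$ is square-integrable. On a fixed neighborhood of $\bar\theta$, the function $r(\theta)$ has a continuous derivative $\dot r(\theta)$
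whose norm is bounded by an integrable variable.
\item[(iii)] In the partition $E\{\dot r(\bar\theta)\}=(H,B_1,B_2)$ corresponding to $(\beta,\alpha,\gamma)$, the block $H$ is nonsingular.
\end{itemize}

\begin{cor} \label{cor:AN}
Assume model (\ref{eq:model}), conditions (i)--(iii), and that $g(X;\bar\alpha)=g^*(X)$ or $f(X;\bar\gamma)=f^*(X)$.
There is a fixed ball centered at $\beta^*$ in which, with probability tending to one, $R_n(\beta,\hat\alpha,\hat\gamma)=0$ has exactly one root $\hat\beta(\phi)$. This root satisfies
\begin{align}
\hat\beta(\phi)-\beta^* = -\frac{H^{-1}}{n}\sum_{i=1}^n \{ r_i(\bar\theta)+B_1 s_{1i}+B_2 s_{2i} \}+o_p(n^{-1/2}), \label{eq:IF}
\end{align}
and hence is consistent and asymptotically normal at rate $n^{-1/2}$.
\end{cor}

Expansion (\ref{eq:IF}) is equation (7) in the January 2019 preprint of Tan (2019), with the signs corrected.

We add three remarks. First, (\ref{eq:bias}) is a product for a simple reason.
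The proof shows that, for $r\equiv r(\beta^*,\alpha,\gamma,\phi)$ and fixed $X$,
\begin{align*}
& r\; P(Y=y,Z\in\dif z|X) \\
& \qquad = \Big[(2y-1)\me^{y(g^*-g)}\Big]\times\Big[\phi\,(z-f)\,P(Y=0,Z\in\dif z|X)\Big],
\end{align*}
where $g=g(X;\alpha)$ and $f=f(X;\gamma)$. The term $\me^{y\beta^{*\T}z}$, which links $y$ and $z$ in the joint law, has cancelled.
The first factor sums to $\me^{g^*-g}-1$ over $y$, and the second integrates to $p_0\,\phi\,(f^*-f)$ over $z$.

Second, the estimating functions of Tchetgen Tchetgen et al.~(2010), in the form given by Tan (2019, equation (12)), need no separate argument.
Let $\pi=\expit(\beta^{*\T}Z+g)$, and let $\tilde E_0$ denote expectation under a working law for $Z$ given $Y=0$ and $X$. At $\beta^*$ these functions equal
\begin{align*}
(Y-\pi)(h-c), \qquad c=\tilde E_0(h\pi)/\tilde E_0(\pi),
\end{align*}
which is $q$ with $u=\pi(h-c)$. If the working law is correct, then $E_0(u)=0$.
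Thus, subject to integrability, (\ref{eq:bias}) gives mean zero when either $g$ or the working law is correct.

Third, replacing $Y$ by $1-Y$ preserves model (\ref{eq:model}) and changes only the signs of $\beta^*$ and $g^*$.
Each result therefore has a counterpart in which the conditioning is on $Y=1$.

\section{Efficiency considerations}

Suppose now that both working models are correct, so that $g(X;\bar\alpha)=g^*(X)$ and $f(X;\bar\gamma)=f^*(X)$.
Call a weight $\phi$ \emph{admissible} if $r(\bar\theta)$ is square-integrable, $\dot r(\bar\theta)$ is integrable, $H$ is nonsingular,
and $\hat\beta(\phi)$ has expansion (\ref{eq:IF}). Conditions (i)--(iii) are sufficient for this. Put
\begin{align*}
D=Z-f^*(X), \qquad \Sigma=E_0(DD^\T), \qquad V=E_0(DD^\T/\pi^*).
\end{align*}

\begin{pro} \label{pro:eff}
Assume model (\ref{eq:model}), with both working models correct and differentiable in their parameters.
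Suppose that $V$ is finite and nonsingular almost surely, and that
\begin{align*}
\phi_{\mathrm{opt}}(X)=\Sigma V^{-1}
\end{align*}
is admissible. Then $\phi_{\mathrm{opt}}$ minimizes the asymptotic variance of $\hat\beta(\phi)$, in the positive semidefinite order, over all admissible $\phi$.
The minimum is $\{E(p_0\Sigma V^{-1}\Sigma)\}^{-1}$.
\end{pro}

If $\beta^*=0$, then $\pi^*$ depends on $X$ alone and $V=\Sigma/\pi^*$.
The optimal weight is then $\expit\{g^*(X)\}$ times the identity matrix, which motivates the simple weight proposed by Tan (2019).

In practice the weight is estimated, say as $\phi(X;\hat\kappa)$, where $\phi(X;\kappa)$ is differentiable in $\kappa$ and $\hat\kappa-\bar\kappa=O_p(n^{-1/2})$.
Suppose that the assumptions of Corollary~\ref{cor:AN} hold with $\kappa$ appended to $\theta$ in (ii).
Each derivative $\partial r/\partial\kappa_j$ is again of the form (\ref{eq:r}), with weight $\partial\phi/\partial\kappa_j$, and so has mean zero at $\bar\theta$ by Proposition~\ref{pro:DR}.
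The proof of the corollary then gives the same expansion (\ref{eq:IF}) as for the fixed weight $\phi(X;\bar\kappa)$. This needs only one correct working model.

\section{Conclusion}

Multiplication by the residual $\zeta^*$ turns an expectation given $X$ into a difference in $y$, averaged over the subpopulation with $Y=0$.
Taking the differences of $\varepsilon^*$, $\me^{Y(g^*-g)}$ and $\zeta^*$ produces the factors $1$, $\me^{g^*-g}-1$ and $1/\pi^*$.
These account for the orthogonal complement, double robustness and the optimal weight, respectively.

\section{Appendix}

\noindent\textbf{Proof of Lemma~\ref{lem:id}.}
The residual $\zeta^*$ equals $(1-\pi^*)/\pi^*$ at $y=1$ and $-1$ at $y=0$. Hence, for both values of $y$,
\begin{align*}
\zeta^*(y,z,X)\,P(Y=y,Z\in\dif z|X)=(2y-1)\,P(Y=0,Z\in\dif z|X).
\end{align*}
Multiply by $k(y,z,X)$, integrate over $z$, and sum over $y$.
The integrals converge absolutely, almost surely, because $\zeta^*k$ is integrable.
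\hfill$\Box$\vspace{.1in}

\noindent\textbf{Proof of Proposition~\ref{pro:ortho}.}
A function $q\in L_2^0$ is orthogonal to all scores $a(Z,X)$ if and only if $E(q|Z,X)=0$.
Since $Y$ is binary, this says that $q=\zeta^*u$, with $u=-q(0,Z,X)$.
Such a $q$ is orthogonal to all scores $\varepsilon^*b(X)$ if and only if $E(q\varepsilon^*|X)=0$.
Put $h=u/\pi^*$, so that $q=\varepsilon^*h$. By (\ref{eq:id}) with $k=\varepsilon^*u$, for which $\Delta k=u$,
\begin{align*}
E[h\pi^*(1-\pi^*)|X]=E(q\varepsilon^*|X)=p_0E_0(u)=p_0E_0(h\pi^*).
\end{align*}
Thus $q\in\Lambda^\bot$ exactly when any one of these means vanishes.
The centerings in (\ref{eq:o1})--(\ref{eq:o3}) make the corresponding mean zero and leave a function unchanged if that mean is already zero.
So each of the three sets equals $\Lambda^\bot$.
\hfill$\Box$\vspace{.1in}

\noindent\textbf{Proof of Proposition~\ref{pro:DR}.}
We have $q=\zeta^*k$ with $k=\me^{Y(g^*-g)}u$, so (\ref{eq:bias}) is (\ref{eq:id}).
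For $u=\phi\,(Z-f)$ its right side is $p_0(\me^{g^*-g}-1)\,\phi\,(f^*-f)$, which is zero if $g=g^*$ or $f=f^*$.
\hfill$\Box$\vspace{.1in}

\noindent\textbf{Proof of Corollary~\ref{cor:AN}.}
This is the usual argument for smooth estimating equations. Use Euclidean and operator norms, put $G=(H,B_1,B_2)$, and let
\begin{align*}
\omega(\delta)=E\sup_{\|\theta-\bar\theta\|\le2\delta}\|\dot r(\theta)-\dot r(\bar\theta)\|.
\end{align*}
By (ii) and dominated convergence, $\omega(\delta)\to0$ as $\delta\to0$. For each small $\delta$, the law of large numbers gives
\begin{align}
\sup_{\|\theta-\bar\theta\|\le2\delta}\|\dot R_n(\theta)-G\|\le\omega(\delta)+o_p(1). \label{eq:unif}
\end{align}
Integrating along a segment, we obtain for any $\theta_n\to\bar\theta$ in probability
\begin{align}
R_n(\theta_n)=R_n(\bar\theta)+\{G+o_p(1)\}(\theta_n-\bar\theta). \label{eq:lin}
\end{align}
Proposition~\ref{pro:DR} and (ii) give $R_n(\bar\theta)=O_p(n^{-1/2})$. Hence $R_n(\beta^*,\hat\alpha,\hat\gamma)=O_p(n^{-1/2})$ by (i) and (\ref{eq:lin}).

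Fix a small $\delta$ with $\|H^{-1}\|\,\omega(\delta)<1/2$, and consider the map $\beta\mapsto\beta-H^{-1}R_n(\beta,\hat\alpha,\hat\gamma)$ on the ball $\|\beta-\beta^*\|\le\delta$.
With probability tending to one, it has Lipschitz constant at most $1/2$, by (\ref{eq:unif}), and it moves the center by at most $\delta/2$.
It is then a contraction of the ball into itself, and its unique fixed point $\hat\beta$ satisfies
\begin{align*}
\|\hat\beta-\beta^*\|\le2\|H^{-1}R_n(\beta^*,\hat\alpha,\hat\gamma)\|=O_p(n^{-1/2}).
\end{align*}
Taking $\theta_n=(\hat\beta,\hat\alpha,\hat\gamma)$ in (\ref{eq:lin}) yields (\ref{eq:IF}), and the central limit theorem completes the proof.
\hfill$\Box$\vspace{.1in}

\noindent\textbf{Proof of Proposition~\ref{pro:eff}.}
At $\bar\theta$ the estimating function is $r_\phi=\zeta^*\phi D$. Its derivatives in $\beta$, $\alpha$ and $\gamma$ are
\begin{align*}
-\zeta^*Y\phi DZ^\T,\qquad -\zeta^*Y\phi D\,\frac{\partial g}{\partial\alpha^\T},\qquad -\zeta^*\phi\,\frac{\partial f}{\partial\gamma^\T}.
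\end{align*}
Apply (\ref{eq:id}) to each. Since $E_0(D)=0$ and $E_0(DZ^\T)=\Sigma$, this gives $H=-E(p_0\phi\Sigma)$ and $B_1=B_2=0$.
The influence function in (\ref{eq:IF}) is therefore $\psi_\phi=-H^{-1}r_\phi$.

Write $r_{\mathrm{opt}}$ and $\psi_{\mathrm{opt}}$ when $\phi=\phi_{\mathrm{opt}}$. Since $\Delta\zeta^*=1/\pi^*$, identity (\ref{eq:id}) also gives
\begin{align*}
E(r_\phi r_{\mathrm{opt}}^\T)=E(p_0\,\phi V\phi_{\mathrm{opt}}^\T)=E(p_0\phi\Sigma)=-H.
\end{align*}
Now $\psi_{\mathrm{opt}}=J^{-1}r_{\mathrm{opt}}$ with $J=E(p_0\Sigma V^{-1}\Sigma)$.
Hence $E(\psi_\phi\psi_{\mathrm{opt}}^\T)=J^{-1}$ for every admissible $\phi$, including $\phi_{\mathrm{opt}}$. It follows that
\begin{align*}
\var(\psi_\phi)=J^{-1}+\var(\psi_\phi-\psi_{\mathrm{opt}}),
\end{align*}
and the last term is positive semidefinite and vanishes at $\phi_{\mathrm{opt}}$.
\hfill$\Box$

\vspace{.25in}
\centerline{\bf\Large References}

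\begin{description}\addtolength{\itemsep}{-.05in}

\item Bickel, P.J., Klaassen, C.A.J., Ritov, Y., and Wellner, J.A. (1993) {\em Efficient and Adaptive Estimation for Semiparametric Models}, Johns Hopkins University Press, Baltimore.

\item Chamberlain, G. (1987) ``Asymptotic efficiency in estimation with conditional moment restrictions,'' {\em Journal of Econometrics}, 34, 305--334.

\item Chen, H.Y. (2007) ``A semiparametric odds ratio model for measuring association,'' {\em Biometrics}, 63, 413--421.

\item Dukes, O., Vansteelandt, S., and Whitney, D. (2021) ``On doubly robust inference for double machine learning,'' arXiv:2107.06124.

\item Godambe, V.P. and Heyde, C.C. (1987) ``Quasi-likelihood and optimal estimation,'' {\em International Statistical Review}, 55, 231--244.

\item Liu, M. (2020) ``A note on debiased/double machine learning logistic partially linear model,'' arXiv:2008.12467.

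\item Liu, M., Zhang, Y., and Zhou, D. (2020) ``Double/debiased machine learning for logistic partially linear model,'' arXiv:2009.14461.

\item Robins, J.M. and Rotnitzky, A. (2001) Comment on ``Inference for semiparametric models: Some questions and an answer'' by P.J. Bickel and J. Kwon, {\em Statistica Sinica}, 11, 920--936.

\item Severini, T.A. and Staniswalis, J.G. (1994) ``Quasi-likelihood estimation in semiparametric models,'' {\em Journal of the American Statistical Association}, 89, 501--511.

\item Tan, Z. (2019) ``On doubly robust estimation for logistic partially linear models,'' arXiv:1901.09138.

\item Tchetgen Tchetgen, E.J. (2013) ``On a closed-form doubly robust estimator of the adjusted odds ratio for a binary exposure,'' {\em American Journal of Epidemiology}, 177, 1314--1316.

\item Tchetgen Tchetgen, E.J., Robins, J.M., and Rotnitzky, A. (2010) ``On doubly robust estimation in a semiparametric odds ratio model,'' {\em Biometrika}, 97, 171--180.

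\end{description}

\end{document}
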